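\documentclass[12pt]{article}

\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{result}{Key result}

\title{The accuracy of competition at a distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
A winner-take-all (WTA) circuit can be spread over many modules if long-range excitation keeps their inhibitory units synchronized. We ask how accurately a distributed WTA can select its largest input when the long-range weights are imprecise. We consider all rectified linear networks with zero thresholds, started from rest, on a strongly connected wiring graph. Local weights are exact, and each long-range projection has one independent log-normal gain error of size $\epsilon$, shared by its axons. We prove that the best possible resolution in log input is, within universal constants, $\epsilon$ times the expected maximum of the Gaussian free field of the graph. On a periodic $D\times D$ sheet with $k$ projections between neighbors, the resolution is $(1+o(1))\,p_c\log D$, where $p_c=\epsilon\sqrt{2/(\pi k)}$. The same number is a sharp threshold for locating a randomly placed peak that decays like distance to the power $-p$. If $p>p_c$, a suitable circuit finds the peak with an error of order one. If $p<p_c$, every circuit misses it by a distance of order $D$, although the contrast of the peak tends to infinity. Our optimal circuits are large and centralized. We also give a compact circuit, based on inhibitory synchrony between neighbors, that is optimal within a universal factor on any fixed connected neighbor graph as $\epsilon\to0$. Both constructions use instantaneous relay units.

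\section{Introduction}
Competition through shared inhibition requires that all competitors be measured against the same inhibitory signal. In cortex this is a problem, because inhibitory axons are short. Rutishauser, Slotine and Douglas (2012) proposed that small WTA modules be joined by long-range excitation, so that their inhibitory units become synchronous and the modules act as one WTA. In their circuit every competing pair of modules is connected directly, and the inhibitory units agree exactly when the remote weights $\beta_4$ equal the local weights $\beta_3$. They studied the stability and speed of this circuit and suggested that it removes the anatomical limit on the size of a WTA.

This proposal raises a question about accuracy. Remote weights will not equal their intended values, and in a large enough network the modules must communicate through intermediaries. Errors then accumulate along each route, but different routes can be averaged, and elaborate circuitry might detect and correct some of them. How well can the best circuit on a given wiring graph select its largest input?

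In this paper we answer the question for networks with zero thresholds, the setting of the simulations of Rutishauser et al., and log-normal errors in the long-range gains. The errors split into two parts. One part can be removed by a suitable circuit. The other is indistinguishable from a distortion of the input by a Gaussian free field. From this we obtain the optimal resolution on every strongly connected wiring graph up to constants, and its exact leading term on a two-dimensional sheet. In particular, no fixed synaptic precision gives bounded resolution on arbitrarily large sheets of a given wiring density. We then show that, for a fixed graph and vanishing errors, a modified synchrony circuit is close to optimal.

\section{Results}
We first determine how closely the inhibition of different competitors must agree for the largest input to win. We then analyze all circuits on a given wiring graph, specialize to a sheet, and finally return to inhibitory synchrony. Throughout, $f(x)=\max(0,x)$. The standard probabilistic facts that we use are stated in the Appendix.

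\subsection{Connectivity and dynamics - approximately shared inhibition}
\label{sec:single}
Fix $1<\alpha<1+\beta$ and put $a=\alpha-1$. Consider $M$ excitatory units that receive continuous inhibitory signals $y_v(t)$,
\begin{equation}
\dot x_v+x_v=f(J_v+\alpha x_v-y_v),\qquad x_v(0)=0,
\label{eq:wta}
\end{equation}
where $J_1=1$ and $0\le J_v\le1-\delta$ for $v\ne1$, with $\delta>0$. Suppose that at all times
\begin{equation}
\Big|y_v-\beta\sum_u x_u\Big|\le\mu,\qquad |y_v-y_1|\le\delta/2 .
\label{eq:shared}
\end{equation}
We show that unit 1 wins if $\mu\in(0,1/2)$ is small enough in terms of $M,\alpha,\beta$. It will matter that the required $\mu$ does not depend on $\delta$.

Write the dynamics as $\dot x_v=\max(-x_v,r_v)$ with $r_v=J_v+ax_v-y_v$. Since $r_v\le2-(\beta-a)x_v$,
\begin{equation}
0\le x_v\le X:=2/(\beta-a).
\label{eq:bounded}
\end{equation}
This holds on any initial time interval on which the first condition in (\ref{eq:shared}) holds. The lead $d_v=x_1-x_v$ of unit 1 over $v\neq1$ stays non-negative, because $\dot d_v\ge-d_v$ whenever $\alpha d_v+\delta/2\ge0$. Hence $r_1-r_v\ge ad_v+\delta/2>0$.

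Let $\omega=1+ax_1-\beta\sum_ux_u$, so that $\omega(0)=1$ and $|r_1-\omega|\le\mu$. Whenever $\omega<-\mu$, all $r_v$ are negative, no unit increases, and $\dot\omega\ge0$. Thus $\omega\ge-\mu$ at all times, which gives
\begin{equation}
\dot x_1\ge\omega-\mu\ge|\omega|-3\mu,\qquad
\dot d_v\ge\min(x_v-2\mu,\ ad_v+\delta/2).
\label{eq:lead}
\end{equation}
Since also $\omega\ge1-M\beta x_1$, eventually $x_1\ge2c$, where $c=1/(4M\beta)$. From then on $d_v\le c$ implies $x_v\ge c$, and so $\dot d_v\ge\min(c-2\mu,\delta/2)>0$. Eventually, therefore, every $d_v\ge c$, and
\[
\frac{d}{dt}\Big(x_1+\sum_{v\ne1}d_v\Big)\ \ge\ |\omega|+\sum_{v\ne1}\min(x_v,ac)-3M\mu .
\]
The quantity in parentheses is bounded, so at some time $|\omega|+\sum_{v\ne1}\min(x_v,ac)\le4M\mu$. For $4M\mu<ac$ this places the state within $O(\mu)$ of $x^*=(1/(\beta-a),0,\dots,0)$.

At $x^*$ the argument of $f$ for each $v\ne1$ is at most $\mu-a/(\beta-a)$. It is thus negative in a neighborhood of $x^*$ that does not shrink with $\mu$. While the state is in this neighborhood, the losers decay like $e^{-t}$ and $\dot x_1=1-(\beta-a)x_1+O(\mu)$. The state therefore stays within $O(\mu)$ of $x^*$ and never leaves. In conclusion, under (\ref{eq:shared}) all units except $x_1$ tend to zero, and $x_1$ does not.

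\subsection{Connectivity and dynamics - imprecisely coupled modules}
\label{sec:model}
A \emph{wiring graph} $G=(V,E)$ is a finite, strongly connected directed graph with no self-loops. Parallel edges are allowed. Its $M\ge2$ vertices are modules, and each edge $e$ is a \emph{projection} from module $e^-$ to module $e^+$. A \emph{circuit} on $G$ is any finite network of units $i$, each located in a module $v(i)$, with dynamics
\begin{equation}
\tau_i\dot x_i+x_i=f\Big(b_iI_{v(i)}+\sum_{s}w_s\,g_s\,x_{j(s)}(t-t_s)\Big).
\label{eq:circuit}
\end{equation}
The sum is over the synapses $s$ onto $i$, with presynaptic unit $j(s)$, intended weight $w_s$ and delay $t_s\ge0$. Instantaneous units ($\tau_i=0$) are allowed provided that they form no loop among themselves. The circuit is at rest until $t=0$, when constant inputs $I_v\ge0$, not all zero, are applied.

Synapses within a module have $g_s=1$. Every other synapse belongs to a projection $e$ from its presynaptic to its postsynaptic module, and has
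\[
g_s=\exp(\epsilon\xi_e),\qquad \xi_e\ \text{independent standard normal variables},\quad\epsilon>0.
\]
A projection may consist of one axon or of many axons with a common error. The design of the circuit may depend on $G$ and $\epsilon$, but not on $\xi$.

Each module has one output unit. A module \emph{wins} if its output is the only one that does not tend to zero. We denote the winner by $W=W(I,\xi)$, and count the absence of a winner as a failure. The \emph{resolution} $\Delta$ of a circuit is the infimum of all $\delta$ such that
\begin{equation}
\Prob\big(\text{there is a winner and } I_W\ge e^{-\delta}\max_vI_v\big)\ge\tfrac34\quad\text{for every input } I .
\label{eq:resolution}
\end{equation}
The optimal resolution $\Delta^*$ is the infimum of $\Delta$ over all circuits on $G$.

\subsection{Accuracy analysis}
The analysis has three steps: i) identify the part of the gain errors that no circuit can correct, ii) construct a circuit that corrects the rest, and iii) compute the resolution that results.

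\subsubsection{Gain errors that cannot be corrected}
\label{sec:gauge}
Define the incidence matrix by $(B\phi)_e=\phi_{e^-}-\phi_{e^+}$. Then $L=B^TB$ is the Laplacian of $G$ with directions ignored. With $L^+$ its pseudoinverse, write
\begin{equation}
\xi=Bh+\eta,\qquad h=L^+B^T\xi,\qquad B^T\eta=0 .
\label{eq:split}
\end{equation}
The two parts are orthogonal projections of a standard normal vector, so $h$ and $\eta$ are independent. The vector $h$ has covariance $L^+$ and is called the \emph{Gaussian free field} of $G$. It satisfies $\sum_vh_v=0$ and $\Var(h_u-h_v)=R(u,v)$, the effective resistance between $u$ and $v$ when every projection is a unit resistor.

Now multiply the activity of every unit in module $v$ by $e^{\epsilon h_v}$. Since $f$ is positively homogeneous, the rescaled activities again obey (\ref{eq:circuit}) and start from rest. The gain of projection $e$ becomes $\exp(\epsilon(h_{e^+}+\xi_e-h_{e^-}))=\exp(\epsilon\eta_e)$, and the input $I_v$ becomes $I_ve^{\epsilon h_v}$. Rescaling does not change which outputs tend to zero. Thus every circuit satisfies
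\begin{equation}
W(I,\xi)=W(Ie^{\epsilon h},\eta).
\label{eq:gauge}
\end{equation}
For the same reason, $W$ is unchanged when all inputs are multiplied by a common positive factor.

\subsubsection{Correcting the remaining errors}
Next we construct a circuit that selects the largest of the distorted inputs $I_ve^{\epsilon h_v}$, to any tolerance $\nu\in(0,1)$. Fix a module $o$. Then $h_v-h_o=i_v\cdot\xi$, where $i_v=BL^+(\one_v-\one_o)$ is the unit electrical current from $v$ to $o$.

For a directed walk $P$, let $n(P)\in\mathbb{R}^E$ count its uses of each edge. Choose directed walks $F_u$ from $o$ to $u$ and $T_u$ from $u$ to $o$. If $B^Tj=0$, then the total flow of $j$ into $u$ equals its total flow out of $u$. Calling this number $j_u$, and writing concatenation as a product, we have
\[
j=\sum_ej_e\,n(F_{e^-}\,e\,T_{e^+})-\sum_uj_u\,n(F_uT_u).
\]
Every walk $C$ on the right is closed at $o$, and $n(C)=n(T_vC)-n(T_v)$. Applying this to $j=i_v-n(T_v)$ gives finitely many directed walks $P$ from $v$ to $o$, and real coefficients $c_P$, with
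\[
i_v=\sum_Pc_P\,n(P),\qquad\sum_Pc_P=1 .
\]
A separate chain of instantaneous excitatory relays along each $P$ delivers the signal $s_P=I_ve^{\epsilon n(P)\cdot\xi}$ to module $o$. For $I_v>0$ these signals satisfy
\begin{equation}
\prod_Ps_P^{\,c_P}=I_ve^{\epsilon(h_v-h_o)} .
\label{eq:product}
\end{equation}

The product in (\ref{eq:product}) is homogeneous of degree one. Choose $K$ with $\Prob(|\xi|\le K)\ge1-\nu$. For $|\xi|\le K$ the normalized vector $s/\sum_Ps_P$ lies in a compact subset of the open simplex that does not depend on $I$. By the lattice form of the Stone--Weierstrass theorem, the product can be approximated there, within a factor $e^{\pm\nu/2}$, by finitely many maxima and minima of linear functions. Homogeneity extends the approximation along rays. Since $\max(x,y)=x+f(y-x)$ and $x=f(x)-f(-x)$, a feedforward network of instantaneous units in module $o$ computes it. Duplicating units makes each of them purely excitatory or purely inhibitory.

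Call the result $J_v$. It equals $I_ve^{\epsilon(h_v-h_o)}$ times a function of $\eta$, so ties between positive $J_v$ have probability zero. We feed the $J_v$ into the WTA (\ref{eq:wta}), placed in module $o$ with one inhibitory unit $y=\beta\sum_ux_u$, and relay each $x_v$ to the output of module $v$ along $F_v$. By Section \ref{sec:single}, the largest $J_v$ wins. We have proved the following.

\begin{result}
\label{res:exact}
On every wiring graph and for every $\epsilon>0$, the winner of any circuit is a function of the distorted input $Ie^{\epsilon h}$ and of a variable $\eta$ independent of $h$. Conversely, for every $\nu\in(0,1)$ there is a circuit, with only excitatory long-range connections, such that for every input, with probability at least $1-\nu$, a winner exists and
\[
I_We^{\epsilon h_W}\ge e^{-\nu}\max_vI_ve^{\epsilon h_v}.
\]
\end{result}

\subsubsection{The optimal resolution}
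\label{sec:optimal}
Put $m=\E\max_vh_v$ and $\sigma^2=\max_{u,v}R(u,v)$. Since $h_v$ is an average of the differences $h_v-h_u$, we have $\Var h_v\le\sigma^2$. Since $\E\max(h_u,h_v)=\sqrt{R(u,v)/2\pi}$, we have $\sigma\le\sqrt{2\pi}\,m$.

For the upper bound, let $u$ receive the largest input. With probability at least $1-\nu$, the circuit of Key result \ref{res:exact} has $\log(I_u/I_W)\le\epsilon\max_v(h_v-h_u)+\nu$. This maximum has mean $m$ and variance at most $\sigma^2$. By Cantelli's inequality it exceeds $m+2\sigma$ with probability at most $1/5$. Letting $\nu\to0$ gives
\begin{equation}
\Delta^*\le\epsilon(m+2\sigma).
\label{eq:upper}
\end{equation}

For the lower bound we test an arbitrary circuit in two ways. First, let $(I_u,I_v)$ be $(e^\delta,1)$ or $(1,e^\delta)$, with all other inputs zero. By (\ref{eq:gauge}), the winner depends only on $\eta$ and on $\pm\delta+\epsilon(h_u-h_v)$. By the Neyman--Pearson lemma, for at least one of the two inputs
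\begin{equation}
\Prob(\text{the larger input does not win})\ge\Phi\Big(-\frac{\delta}{\epsilon\sqrt{R(u,v)}}\Big),
\label{eq:duel}
\end{equation}
where $\Phi$ is the normal distribution function. As $\Phi(-2/3)>1/4$, it follows that $\Delta\ge\frac23\epsilon\sigma$.

Second, let $I=e^{\epsilon h'}$, where $h'$ is an independent copy of $h$. If there is no winner, declare a fixed module the winner, which can only help the circuit. Then $W$ is a function of $h+h'$ and $\eta$, and is therefore independent of $U=(h'-h)/2$. Moreover,
\[
\max_vh'_v-h'_W\ \ge\ \max_vh'_v-\tfrac12\max_v(h_v+h'_v)-U_W .
\]
The right side has mean $(1-2^{-1/2})m$ and standard deviation at most $(1+\sqrt2)\sigma$. By Cantelli's inequality, it falls at least $\frac32\sigma$ below its mean with probability less than $3/4$. Some fixed input therefore violates (\ref{eq:resolution}) whenever $\delta\le\epsilon((1-2^{-1/2})m-\frac32\sigma)$. Combining the two tests gives $\frac{13}{4}\Delta\ge(1-2^{-1/2})\epsilon m$.

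\subsubsection{Summary of bounds}
Ding, Lee and Peres (2012) express $m$ in terms of the cover time $t_{\rm cov}$, the expected time a random walk needs to visit every vertex (see Appendix). Together with the inequalities above, this gives our second result.

\begin{result}
\label{res:general}
For every wiring graph and every $\epsilon>0$,
\[
\tfrac1{12}\,\epsilon m\le\Delta^*\le7\,\epsilon m .
\]
Consequently $\Delta^*$ is within universal constant factors of $\epsilon\sqrt{t_{\rm cov}/|E|}$.
\end{result}

For example, with one projection in each direction between neighbors, $\Delta^*/\epsilon$ has order $\sqrt M$ on a chain, $\sqrt{\log M}$ on a three-dimensional torus, and $\sqrt{(\log M)/M}$ under all-to-all coupling.

The all-to-all circuit of Rutishauser et al.\ (2012), with zero thresholds, does not attain this last rate. When only two modules receive input, the other modules send no signals, so only the two direct projections matter. Applying (\ref{eq:duel}) to these two modules, for which $R=1/2$, gives $\Delta\ge\sqrt2\,\epsilon/3$ for every $M$.

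\subsection{Competition across a two-dimensional sheet}
Let the modules form a $D\times D$ torus with $D\ge4$, so that $M=D^2$. Each pair of neighbors is joined by $k$ projections, at least one in each direction. Let $\Gamma$ be the pseudoinverse of the Laplacian of the simple torus. Then $H=\sqrt k\,h$ has covariance $\Gamma$, and
\begin{equation}
\Gamma(u,v)=\frac1{2\pi}\log\frac{D}{1+|u-v|}+O(1),
\label{eq:green}
\end{equation}
where $|u-v|$ is Euclidean distance on the torus. For $p>0$ we apply an input with its peak at $w$,
\begin{equation}
I_v=\exp\big(2\pi p\,\Gamma(v,w)\big)=\Big(\frac{D}{1+|v-w|}\Big)^pe^{O(p)} .
\label{eq:peak}
\end{equation}
The peak exceeds the distant background by a factor of order $D^p$. By (\ref{eq:gauge}), the winner is a function of $\eta$ and of
\[
Y=\frac{\sqrt k}{\epsilon}\log(Ie^{\epsilon h})=\gamma\,\Gamma(\cdot,w)+H,\qquad\gamma=\frac{2\pi p\sqrt k}{\epsilon}.
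\]
Define
\[
p_c=\epsilon\sqrt{\frac{2}{\pi k}},\qquad\lambda=\frac{\gamma^2}{4\pi}=2\Big(\frac p{p_c}\Big)^2 .
\]
In this section $C$ and $c$ denote positive constants that depend only on $p/p_c$ and may change from line to line.

We divide the sheet into shells $S_\rho=\{v:\rho\le1+|v-w|<2\rho\}$, with $\rho=1,2,4,\ldots$ and $\rho\le D$. Let $\bar H_\rho$ be the average of $H$ over the disc $\{u:1+|u-w|<2\rho\}$, which has of order $\rho^2$ points. For every $v$ in the disc, the average of $\log(1+|u-v|)$ over $u$ in the disc is $\log\rho+O(1)$. Hence, by (\ref{eq:green}), for all such $v$,
\begin{equation}
\Var\bar H_\rho=\frac1{2\pi}\log\frac D\rho+O(1),\qquad
\Var(H_v-\bar H_\rho)=\frac1{2\pi}\log\rho+O(1).
\label{eq:shell}
\end{equation}

\subsubsection{Shallow peaks}
Suppose that $\lambda<2$ and that $w$ is uniformly distributed, independently of $\xi$. Let $Q$ be the law of $(H,\eta)$. Given $w$, the law of $(Y,\eta)$ has density $\Lambda_w=\exp(\gamma Y_w-\gamma^2\Gamma(w,w)/2)$ with respect to $Q$. For $1\le r\le D$ put
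\[
Z_w=\frac1M\sum_{v:\,|v-w|\le2r}\Lambda_v .
\]
For every circuit and every $t>0$,
\begin{equation}
\Prob(|W-w|\le r,\ Z_w\le t)=\E_Q\Big[\frac1M\sum_w\Lambda_w\,\one\{|W-w|\le r,\ Z_w\le t\}\Big]\le t .
\label{eq:changeofmeasure}
\end{equation}
Indeed, all $w$ that contribute to the sum are within $2r$ of each other. If $w_0$ is one of them, the expression in brackets is at most $Z_{w_0}\le t$.

It remains to show that $Z_w$ is small at the true peak. Substituting $Y=\gamma\Gamma(\cdot,w)+H$ gives $Z_w\le\sum_{\rho\le3r}e^{\gamma\bar H_\rho}N_\rho$, where
\[
N_\rho=\frac1M\sum_{v\in S_\rho}\exp\Big(\gamma(H_v-\bar H_\rho)+\gamma^2\Gamma(v,w)-\frac{\gamma^2}2\Gamma(v,v)\Big).
\]
By (\ref{eq:green}) and (\ref{eq:shell}),
\[
\E N_\rho\le C\Big(\frac\rho D\Big)^2\rho^\lambda\Big(\frac D\rho\Big)^{2\lambda}D^{-\lambda}=C\Big(\frac\rho D\Big)^{2-\lambda}.
\]
For $0<s\le1/2$, the Cauchy--Schwarz and Jensen inequalities give
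\[
\E\big[(e^{\gamma\bar H_\rho}N_\rho)^s\big]\le\big(\E e^{2s\gamma\bar H_\rho}\big)^{1/2}(\E N_\rho)^s
\le C\Big(\frac\rho D\Big)^{(2-\lambda)s-2\lambda s^2}.
\]
Fix $s$ so small that the last exponent is positive. Since $x\mapsto x^s$ is subadditive, summing over the shells yields $\E Z_w^s\le C(r/D)^c$. Markov's inequality and (\ref{eq:changeofmeasure}), both with $t=(r/D)^c$, now give $\Prob(|W-w|\le r)\le C(r/D)^{c/2}$.

\subsubsection{Steep peaks}
Suppose that $\lambda>2$. Use the circuit of Key result \ref{res:exact} with $\nu=\min(1/D,\epsilon/\sqrt k)$. With probability at least $1-1/D$ it has a winner with $Y_W\ge Y_w-1$. Such a winner can lie in $S_\rho$ only if
\[
\max_{v\in S_\rho}(H_v-\bar H_\rho)+(\bar H_\rho-H_w)\ge\frac\gamma{2\pi}\log\rho-C .
\]
Choose $\sqrt{8\pi}<\gamma'<\gamma$. By (\ref{eq:shell}) and a union bound, the first term exceeds $\frac{\gamma'}{2\pi}\log\rho$ with probability at most $C\rho^{2-\gamma'^2/(4\pi)}$. The second exceeds $\frac{\gamma-\gamma'}{2\pi}\log\rho-C$ with probability at most $C\rho^{-c}$. Both exponents are negative. Summing over $\rho>r/2$, and using $r\le D$, bounds the probability of having no winner within distance $r$ by $Cr^{-c}$.

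\subsubsection{The threshold and the resolution}
These estimates also determine the constant in Key result \ref{res:general} for the sheet. For $p<p_c$, take $r=\theta D$ with a constant $\theta$ so small that $\Prob(|W-w|\le r)<3/4$. Every module farther than $r$ from the peak has $\log(I_w/I_v)\ge p(\log D-C)$. Thus $\Delta^*\ge p(\log D-C)$ for every $p<p_c$. In the other direction, (\ref{eq:green}) gives
\[
m\le\sqrt{2\,\Gamma(w,w)\log(M)/k}=\sqrt{\frac2{\pi k}}\,\big(\log D+O(1)\big),\qquad\sigma=O\big(\sqrt{(\log D)/k}\big),
\]
which we insert into (\ref{eq:upper}). In summary:

\begin{result}
\label{res:sheet}
Consider the $D\times D$ torus with the input (\ref{eq:peak}), and let $1\le r\le D$.
\begin{itemize}
\item[(a)] If $p<p_c$ and the peak is placed uniformly at random, every circuit has a winner within distance $r$ of the peak with probability at most $C(r/D)^c$.
\item[(b)] There is a circuit that, for every $p>p_c$ and every position of the peak, has a winner within distance $r$ of the peak with probability at least $1-Cr^{-c}$.
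\end{itemize}
Here $C,c>0$ depend only on $p/p_c$. Moreover, $\Delta^*=(1+o(1))\,p_c\log D$ as $D\to\infty$, uniformly in $\epsilon$ and $k$.
\end{result}

\subsection{Approaching the bound by inhibitory synchrony}
The circuit of Key result \ref{res:exact} collects all inputs in one module. We now show that, for small errors, nearly the same accuracy is reached when each module decides locally and only the level of inhibition is shared.

\subsubsection{A circuit with comparator units}
Let $G_0$ be a connected undirected simple graph on the $M$ modules. Each module has a competing output unit $x_v$, an interconnect unit $z_v$, and one \emph{comparator} $c_{vu}$ for each neighbor $u$:
\begin{align}
\dot x_v+x_v&=f(I_v+\alpha x_v-z_v),\nonumber\\
c_{vu}&=f\big((1+b)\,g_{vu}z_u-z_v\big),\label{eq:sync}\\
\tau_z\dot z_v+z_v&=f\Big((1-\ell)z_v+\ell M\beta x_v+\frac{A_v(z)}{4M}\Big),\qquad
A_v(z)=\sum_{u\sim v}\big(c_{vu}-g'_{vu}c_{uv}\big).\nonumber
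\end{align}
The terms $-z_v$ and $-g'_{vu}c_{uv}$ are delivered by local instantaneous inhibitory units. We keep $1<\alpha<1+\beta$ fixed and set $b=\epsilon^{1/2}$, $\ell=\epsilon^{5/4}$ and $\tau_z=\epsilon^{3/2}$.

Module $u$ sends two excitatory axons to each neighbor $v$. One carries $z_u$ with gain $g_{vu}$, and the other carries $c_{uv}$ with gain $g'_{vu}$. Each axon is a separate projection, so the wiring graph $G$ has four projections per edge of $G_0$. Apply the decomposition (\ref{eq:split}) to the $z$-carrying axons alone, and call the parts $\hat h$ and $\hat\eta$. These axons have half the Laplacian of $G$, so $\hat h$ has the law of $\sqrt2\,h$.

The comparators are there because a mismatch should move the two modules in opposite directions. For plain mutual excitation, $A_v=\sum_u(g_{vu}z_u-z_v)$, the leading eigenvector on the sheet is $\one+\epsilon\Gamma\chi+O(\epsilon^2)$, where $\chi_v=\sum_u\xi_{vu}$. Expanding in Fourier modes shows that its first-order difference between opposite points has standard deviation of order $\epsilon D$. For $\epsilon\hat h$ the corresponding order is $\epsilon\sqrt{\log D}$.

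\subsubsection{Synchronizing the inhibitory units}
Fix $K$, assume $|\xi|\le K$, and let $\epsilon$ be small. Constants in $O(\cdot)$ now depend only on $G_0,K,\alpha,\beta$. Since $g'_{vu}c_{uv}\le2z_v$, the argument of $f$ in the equation for $z_v$ is non-negative. Dividing that equation by $\ell$ gives
\begin{equation}
\tau\dot z=-z+M\beta x+\kappa A(z),\qquad\tau=\epsilon^{1/4},\quad\kappa=\frac{\epsilon^{-5/4}}{4M}.
\label{eq:fast}
\end{equation}

Consider the profile $\psi_v=e^{-\epsilon\hat h_v}$. At $z=\psi$ every comparator is active, with $c_{vu}=b+\epsilon\hat\eta_{vu}+O(\epsilon b)$, where the index $vu$ refers to the axon from $u$ to $v$. The gains $g'$ multiply signals of size $b$ and so contribute only $O(\epsilon b)$. Since $\hat\eta$ has zero net flow at each module,
\[
A_v(\psi)=\epsilon\sum_{u\sim v}(\hat\eta_{vu}-\hat\eta_{uv})+O(\epsilon b)=O(\epsilon b).
\]

Write a general state $z\ge0$ as $z=s\psi+q$, with $\sum_vq_v=0$ and hence $s\ge0$. Between $s\psi$ and $z$, the change in $c_{vu}$ is the change in its argument times a slope $l_{vu}\in[0,1]$. We may take $l_{vu}=1$ if the argument is non-negative at $z$, because it is non-negative at $s\psi$. Since $(1+b)^2g_{vu}g_{uv}>1$, the arguments of $c_{vu}$ and $c_{uv}$ cannot both be negative at $z$. Therefore
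\[
A(z)=-L_lq+\zeta,\qquad|\zeta|=O(b|q|+\epsilon bs),
\]
where $L_l$ is the Laplacian of $G_0$ with edge weights $l_{vu}+l_{uv}\ge1$. In particular $q^TL_lq\ge\lambda_2|q|^2$, where $\lambda_2>0$ is the spectral gap of the Laplacian of $G_0$. Put $\Psi=\sum_v\psi_v=M+O(\epsilon)$ and $\Pi y=y-\psi\sum_vy_v/\Psi$. Then (\ref{eq:fast}) becomes
\begin{align}
\tau\dot q&=-q-\kappa L_lq+\Pi(M\beta x+\kappa\zeta),\label{eq:q}\\
\tau\dot s&=-s+\Psi^{-1}\sum_v(M\beta x_v+\kappa\zeta_v).\label{eq:s}
\end{align}

The rescaled units $\tilde x_v=x_v/\psi_v$ obey (\ref{eq:wta}) with $J_v=I_ve^{\epsilon\hat h_v}$ and $y_v=s+q_v/\psi_v$. By homogeneity we may assume $\max_vJ_v=1$. Consider the maximal initial time interval on which all $\tilde x_v\le X+1$ and $s\le M\beta X+2$. On this interval, because $\kappa\epsilon b=O(\epsilon^{1/4})$, equation (\ref{eq:q}) gives
\[
\frac\tau2\,\frac{d}{dt}|q|^2\le-\kappa\big(\lambda_2-O(b)\big)|q|^2+O(|q|).
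\]
As $q(0)=0$, it follows that $|q|=O(1/\kappa)=O(\epsilon^{5/4})$, and hence $\kappa\zeta=O(\epsilon^{1/4})$. Equation (\ref{eq:s}) now reads $\tau\dot s=-s+\beta\sum_v\tilde x_v+O(\epsilon^{1/4})$. The derivatives of the $\tilde x_v$ are $O(1)$ and the circuit starts from rest, so $s-\beta\sum_v\tilde x_v=O(\epsilon^{1/4})$. Thus
\begin{equation}
y_v-\beta\sum_u\tilde x_u=O(\epsilon^{1/4}),\qquad y_v-y_u=O(\epsilon^{5/4}).
\label{eq:synced}
\end{equation}
For small $\epsilon$, (\ref{eq:bounded}) then gives $\tilde x_v\le X$, and so $s\le M\beta X+1$. The interval therefore has no finite endpoint, and (\ref{eq:synced}) holds at all times.

\subsubsection{Accuracy of winner selection}
By (\ref{eq:synced}) and Section \ref{sec:single}, the largest $J_v$ wins unless the second largest is within $O(\epsilon^{5/4})$ of it. For two positive inputs, $\log(J_u/J_v)$ is normal with standard deviation a fixed positive multiple of $\epsilon$. Such a near tie therefore has probability $O(\epsilon^{1/4})$, uniformly in $I$. We let $\epsilon\to0$ and then $K\to\infty$, and repeat the derivation of (\ref{eq:upper}) with $\hat h$ in place of $h$. This gives our last result.

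\begin{result}
\label{res:sync}
Fix a connected graph $G_0$. As $\epsilon\to0$, the circuit (\ref{eq:sync}) selects the module with the largest $I_ve^{\epsilon\hat h_v}$ with probability tending to one, uniformly over inputs. Its resolution satisfies
\[
\limsup_{\epsilon\to0}\Delta/\epsilon\le\sqrt2\,(m+2\sigma)\le9m,
\]
where $m$ and $\sigma$ belong to its full wiring graph $G$. In this limit the circuit is optimal within a universal factor. On the sheet the factor is at most $\sqrt2+o(1)$ when $D\to\infty$ is taken after $\epsilon\to0$.
\end{result}

\section{Discussion}
Inhibitory synchrony lets distant neurons compete, but the common level of inhibition must itself be carried by imprecise connections. For networks with zero thresholds we have found the resulting limit on accuracy. It depends on the wiring graph through its effective resistances, and no choice of local circuitry, time constants or delays overcomes it. On a large sheet, for unfavorable inputs, even the best circuit accepts a winner that is weaker than the strongest competitor by a factor $D^{p_c+o(1)}$. Since $p_c$ is proportional to $\epsilon/\sqrt k$, holding the resolution fixed requires the number of independent projections between neighbors to grow like $(\log D)^2$.

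Several ingredients come from earlier work. The rescaling symmetry of rectified networks has been used for optimization (Neyshabur, Salakhutdinov \& Srebro, 2015) and to derive plasticity rules (Stock, Harvey, Ocko \& Ganguli, 2022). Our use of it in (\ref{eq:gauge}) is a multiplicative version of the shifting argument for clock synchronization (Lundelius \& Lynch, 1984). The closest results concern estimation from noisy differences on a graph. There the least-squares variance is the effective resistance, and the estimate can be computed by exchanges between neighbors (Karp, Elson, Estrin \& Shenker, 2003; Barooah \& Hespanha, 2007). Abbe, Massouli\'e, Montanari, Sly and Srivastava (2018) show the special role of two dimensions in such problems. Equation (\ref{eq:duel}) is the neural counterpart of these pairwise results, and our comparators carry out the least-squares computation in the manner of predictive coding (Rao \& Ballard, 1999). The estimate for $q$ is in the spirit of partial contraction (Wang \& Slotine, 2005).

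Selecting one winner among all modules depends on the extremes of the error field, which a single pairwise variance does not capture. The value $\gamma^2=8\pi$ is the critical point of Gaussian multiplicative chaos (Kahane, 1985), and our change of measure and fractional moment are standard methods of that theory. The same constant governs the maximum of the planar free field (Bolthausen, Deuschel \& Giacomin, 2001). Arias-Castro, Cand\`es, Helgason and Zeitouni (2008) found an analogous threshold for detecting a path in a tree. To our knowledge, the matching bounds over all WTA circuits, the threshold for locating a peak, and the near optimality of a synchrony circuit are new. Known lower bounds for spiking WTA networks (Lynch, Musco \& Parter, 2017) concern convergence time and the number of inhibitory neurons.

The lower and upper bounds rest on different idealizations. The lower bounds use only that $\eta$ is independent of $h$, so they remain valid if local weights have additional errors independent of $\xi$. Both constructions need exact local weights and instantaneous relays. The construction of Key result \ref{res:exact} also uses many axons that share the error of their projection. The synchrony circuit needs only single-axon projections, but its interconnect units must be fast, and we have analyzed it only for a fixed graph as $\epsilon\to0$. Whether such a compact circuit can stay near the optimum at fixed $\epsilon$ on arbitrarily large sheets is open, as is the case $p=p_c$.

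The optimal circuits make a testable prediction. Competition between two sites should show a fixed bias that is independent of stimulus contrast. Across individuals, the variance of this bias in log input should be $\epsilon^2R(u,v)$, which on a locally wired sheet grows with the logarithm of distance. Accuracy beyond our lower bounds would point to a mechanism outside the model, such as nonzero thresholds or saturation that provide an absolute scale of activity, or calibration by stimuli that are known to be equal at distant sites.

\section{Appendix: Gaussian Fields and Cover Times}
This section collects the standard facts used above. Let $(H_v)$ be a centered Gaussian vector with $M$ components, covariance $\Gamma$, and all variances at most $s^2$. For the inequalities, see Boucheron, Lugosi and Massart (2013).
\begin{itemize}
\item $\Var(\max_vH_v)\le s^2$ and $\E\max_vH_v\le s\sqrt{2\log M}$.
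\item The law of $H+\gamma\Gamma(\cdot,w)$ has density $y\mapsto\exp(\gamma y_w-\gamma^2\Gamma(w,w)/2)$ with respect to the law of $H$.
\item (Cantelli) Any random variable $Z$ with variance at most $s^2$ satisfies $\Prob(Z-\E Z\ge t)\le s^2/(s^2+t^2)$ for $t>0$. The same holds for $-Z$.
\end{itemize}

Equation (\ref{eq:green}) is the usual estimate for the Green function of the torus. It follows from $\Gamma(u,v)=\int_0^\infty(P_t(u,v)-D^{-2})\,dt$, where $P_t$ is the transition probability of the walk that crosses each edge at rate one. Times $t\ge D^2$ contribute $O(1)$ by Fourier expansion. For $t\le D^2$, write $P_t$ as a sum over the periodic images of $v$ in $\mathbb{Z}^2$. All images but a nearest one contribute $O(1)$ in total, as does the term $D^{-2}$. The nearest image contributes $\frac1{2\pi}\log(D/(1+|u-v|))+O(1)$ by the local central limit theorem (Lawler \& Limic, 2010).

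Finally, let $t_{\rm cov}$ be the largest, over starting vertices, expected number of steps that simple random walk on $G$ needs to visit all vertices. Directions are ignored, and parallel edges act as integer conductances.

\medskip
\noindent{\bf Theorem} (Ding, Lee \& Peres, 2012). There are universal constants $c,C>0$ such that every finite connected graph, with Gaussian free field $h$, satisfies
\[
c\,|E|\,\big(\E\max_vh_v\big)^2\le t_{\rm cov}\le C\,|E|\,\big(\E\max_vh_v\big)^2 .
\]
They state the theorem for the field $h-h_o$ pinned at a vertex $o$, which has the same expected maximum.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Abbe, E., Massouli\'e, L., Montanari, A., Sly, A., \& Srivastava, N. (2018). Group synchronization on grids. \emph{Mathematical Statistics and Learning, 1}. arXiv:1706.08561.

Arias-Castro, E., Cand\`es, E. J., Helgason, H., \& Zeitouni, O. (2008). Searching for a trail of evidence in a maze. \emph{Annals of Statistics, 36}, 1726--1757.

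Barooah, P., \& Hespanha, J. P. (2007). Estimation on graphs from relative measurements. \emph{IEEE Control Systems Magazine, 27}(4), 57--74.

Bolthausen, E., Deuschel, J.-D., \& Giacomin, G. (2001). Entropic repulsion and the maximum of the two-dimensional harmonic crystal. \emph{Annals of Probability, 29}, 1670--1692.

Boucheron, S., Lugosi, G., \& Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Ding, J., Lee, J. R., \& Peres, Y. (2012). Cover times, blanket times, and majorizing measures. \emph{Annals of Mathematics, 175}, 1409--1471.

Kahane, J.-P. (1985). Sur le chaos multiplicatif. \emph{Annales des Sciences Math\'ematiques du Qu\'ebec, 9}, 105--150.

Karp, R., Elson, J., Estrin, D., \& Shenker, S. (2003). \emph{Optimal and global time synchronization in sensornets}. Technical report, Center for Embedded Networked Sensing, UCLA.

Lawler, G. F., \& Limic, V. (2010). \emph{Random Walk: A Modern Introduction}. Cambridge University Press.

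Lundelius, J., \& Lynch, N. (1984). An upper and lower bound for clock synchronization. \emph{Information and Control, 62}, 190--204.

Lynch, N., Musco, C., \& Parter, M. (2017). Computational tradeoffs in biological neural networks: Self-stabilizing winner-take-all networks. \emph{Innovations in Theoretical Computer Science}. arXiv:1610.02084.

Neyshabur, B., Salakhutdinov, R., \& Srebro, N. (2015). Path-SGD: Path-normalized optimization in deep neural networks. \emph{Advances in Neural Information Processing Systems, 28}.

Rao, R. P. N., \& Ballard, D. H. (1999). Predictive coding in the visual cortex. \emph{Nature Neuroscience, 2}, 79--87.

Rutishauser, U., Slotine, J.-J., \& Douglas, R. J. (2012). Competition through selective inhibitory synchrony. \emph{Neural Computation, 24}, 2033--2052.

Stock, C. H., Harvey, S. E., Ocko, S. A., \& Ganguli, S. (2022). Synaptic balancing: A biologically plausible local learning rule that provably increases neural network noise robustness without sacrificing task performance. \emph{PLoS Computational Biology, 18}. arXiv:2107.08530.

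Wang, W., \& Slotine, J.-J. (2005). On partial contraction analysis for coupled nonlinear oscillators. \emph{Biological Cybernetics, 92}, 38--53.

\endgroup
\end{document}
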